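# Truthful Lotteries for Electricity Pools with Regulating Units: Exact Balance, and Total Loss Θ(1/N) for Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electricity pool must meet an inelastic demand exactly, although each participant knows only its own cost function. We study a pool of $N$ risk-neutral participants that re-dispatches forward contracts under convex transmission constraints, with no outside money. Some participants are known to be *regulating units*: their costs are smooth and convex, with no hard limit, in one direction. The other costs may be nonconvex.

We construct a randomized mechanism with four features. (F1) Truthful reporting is a dominant strategy in expected utility. (F2) Energy and money balance exactly, for all reports and all draws of the lottery. (F3) Expected utilities are nonnegative if each bus and period has at least $\sqrt N$ regulating units. (F4) The welfare loss of the *whole market* is $O(1/N)$ if costs are strongly convex, efficient trades are bounded, and the regulating units and the other participants each form a fixed fraction of the market. Payments are then within $O(1/N)$ of marginal-cost payments plus a share of the congestion rent.

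The order $1/N$ is optimal, even if participation is compulsory or, alternatively, if incentives need only be Bayesian. We also show that, on a single bus with the same costs, paying each participant a unit price set by the others' reports cannot always meet demand exactly, but can meet it up to an exponentially small error.

## I. Introduction

### A. Motivation

Electricity cannot be freely discarded, and its short-run demand hardly responds to price. Rasouli and Teneketzis [1] ask for a pool that meets such a demand at least cost and at marginal-cost prices, with voluntary participation and a balanced budget, when costs are private. Their mechanism pays each producer a price proposed by another producer.

Two difficulties remain. First, their guarantees hold at one Nash equilibrium. They give no procedure by which privately informed producers would find it, and at a second equilibrium nobody produces. Second, the budget balances because passive consumers pay whatever bill results. This is no longer possible once the consumers' bill is fixed, for example by the long-term contracts advocated in [2].

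Dominant strategies remove the first difficulty but aggravate the second. Efficient dominant-strategy mechanisms, which are of Vickrey–Clarke–Groves (VCG) type, generically fail to balance the budget [3], [4]. Voluntary participation is a further obstacle [5]. The question is therefore how much welfare must be given up.

The standard way to balance the budget is to exclude one participant, the *sink*, and hand it the surplus [3], [6]. For unrestricted bounded valuations, every neutral, deterministic, truthful and balanced mechanism has a sink [7]. The sink loses its gains from trade, so the total loss does not vanish as the market grows. Similarly, the exactly balanced version [9] of McAfee's double auction [8] may cancel a random trade. For multi-unit traders with decreasing marginal values, the exactly balanced mechanism of [10] loses a fraction $O(\sqrt{\log k/k})$ of the gains, where $k$ units are traded efficiently and traders have bounded size.

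A vanishing total loss is known in special settings:

- For single-unit traders, the optimal order is $1/N$ when the budget need only balance on average over a known prior [11]; see also [12].
- For one indivisible object, lotteries give exact balance with exponentially small loss [13].
- For quadratic utilities of known curvature, VCG payments can be balanced if participation is compulsory [14].

Other work keeps efficiency and gives up exact balance [15], [16]. We know of no earlier exactly balanced dominant-strategy mechanism whose total loss vanishes when goods are divisible and whole cost functions are private.

### B. Contributions of the paper

We give such a mechanism, with features (F1)–(F4) under the conditions stated in the abstract and made precise in Section II. It uses no prior, and its guarantees hold profile by profile. The model includes transmission constraints, and elastic together with inelastic demand; both are listed as open in [1]. If participation is compulsory, convexity is needed only for the regulating units. With $m$ of them per bus and period, and bounded efficient trades, the loss is then $O(1/m)$.

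We prove two lower bounds of order $1/N$ for strongly convex costs. The first also shows that every efficient, truthful mechanism without a deficit must discard a constant amount of money at some profile.

Finally, we determine the exponential order of the smallest energy imbalance attainable by *price-taking*, the device of [1], in dominant strategies. Strategy-proof, approximately Walrasian mechanisms were studied in [17], [18]. We are not aware of an earlier exponential bound.

Several ingredients are borrowed. VCG over a fixed range of lotteries is used in [19], and a small transaction fee covers the VCG deficit in [11]. Lemma V.1 is the vector-balancing argument of [20]. Lemma V.2 is in the spirit of joint mixability [21]. Mixed differences are the classical test for budget balance [22]. The new step is to combine two virtual markets, in each of which one participant stands in for another, into a single feasible dispatch.

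### C. Organization

Sections II–IV give the model, the objective and the centralized problem. Section V presents the mechanism. Section VI contains the lower bounds and the results on price-taking, and Section VII concludes. Proofs are in Appendices A–C, and an example is in Appendix D.

## II. The Model

The market has a system operator (ISO) and participants $I=\{1,\dots,N\}$. There are $d$ commodities, one for each bus and period, with unit vectors $\mathbf e_1,\dots,\mathbf e_d$. Norms are Euclidean.

**(A1)** The inelastic demand is covered by fixed-price contracts. The deviation of participant $i$'s net injection from its contract is $z_i\in\mathbb R^d$. A dispatch $z$ is *feasible* if $\sum_i z_i\in K$, where $K$ is a known closed convex set containing $0$.

**(A2)** Participant $i$ maximizes the expectation of $t_i-C_i(z_i)$, where $t_i$ is the money it receives. Keeping its contract gives it utility $0$.

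**(A3)** The function $C_i:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is private. It is lower semicontinuous, $C_i(0)=0$, and $C_i(y)/\|y\|\to\infty$ as $\|y\|\to\infty$.

**(A4)** The ISO knows $\beta>0$ and disjoint sets $R_1,\dots,R_d$ of $m$ *regulating units* each, where $m$ is a positive multiple of $24$. If $j\in R_k$ and $C_j(y)<\infty$, then $\tau\mapsto C_j(y+\tau\mathbf e_k)$ is finite and convex on $\mathbb R$, with a $\beta$-Lipschitz derivative. The other $n_0\ge2$ participants are called *ordinary*.

The case $d=1$, $K=\{0\}$ is the requirement of [1] that production equal demand. Linearized line limits give a polyhedral $K$. Assumption (A3) allows private capacities, start-up costs, ramping limits and strategic elastic consumers. Assumption (A4) says that some plants can always move a little at second-order cost.

For rates of convergence we add one assumption.

**(A5)** Every $C_i$ is $\alpha$-strongly convex, $m\ge\gamma N$, $n_0\ge\gamma N$, and the efficient dispatch satisfies $\|z_i^*\|\le x$ for all $i$. Here $\alpha,\gamma,x>0$.

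Constants in $O(\cdot)$ depend only on $d,\alpha,\beta,\gamma,x$. The mechanism of Section V does not use $\alpha$, $\gamma$ or $x$.

## III. Objective and Method of Approach

A mechanism maps reported cost functions, measurably, to a random dispatch $Z$ and payments $t$. It is *truthful* if a true report maximizes each participant's expected utility, whatever the others report. It is *individually rational* if this expected utility is nonnegative. Expectations are over the mechanism's own lottery only.

Let $W^*$ be the largest feasible value of $-\sum_iC_i(z_i)$. The ISO wants to minimize the *loss*
$$L=W^*-\sum_i\mathbb E\,[t_i-C_i(Z_i)].$$
The loss is not divided by $N$, and it includes any money that is not returned to the participants.

Incentives and welfare depend only on the marginal law of each $Z_i$. We therefore first choose marginals for which truthful payments balance, and then couple them so that every draw is feasible.

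## IV. The Centralized Problem

With full information the ISO would solve
$$\max_z\ -\sum_iC_i(z_i)\quad\text{subject to}\quad\sum_iz_i\in K.\tag{MAX1}$$
By (A3) a solution $z^*$ exists.

For convex costs, Appendix A provides a vector $p^*$ of marginal-cost prices at which each $z_i^*$ maximizes profit. We write $\pi_i=p^*\cdot z_i^*-C_i(z_i^*)$ for that profit and $\Lambda=-p^*\cdot\sum_iz_i^*$ for the congestion rent. Thus $W^*=\sum_i\pi_i+\Lambda$.

## V. The Mechanism

### A. Specification of the Mechanism

The dispatch rule uses two lemmas.

**Lemma V.1.** *If $v_1,\dots,v_n\in\mathbb R^d$ have norm at most $r$, there are signs $\chi_i\in\{-1,1\}$ with $\|\sum_i\chi_iv_i\|\le dr$.*

**Lemma V.2.** *Let $X\in[-1,1]$ be a random variable with mean zero. From $X$ and independent randomness one can construct $U_1,\dots,U_6$, each uniform on $[-\frac12,\frac12]$, with $U_1+\dots+U_6=X$.*

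Put
$$\kappa=96\beta d^3/m.$$
The mechanism has a fee parameter $\varepsilon$. We take $\varepsilon=8\kappa$, or $\varepsilon=0$ if participation is compulsory.

**Message space.** Each participant reports a function $C_i$ consistent with (A3) and (A4).

**Outcome function.** The outcome is computed in four steps.

*Step 1: noise.* For a plan $z=(z_i)_{i\in I}$ let
$$s(z)=\max_i\|z_i\|,\qquad h(z)=48\,d\,s(z)/m.$$
Let $U$ be uniform on $[-\frac12,\frac12]$. Define
$$c_i(z)=\begin{cases}C_i(z_i)&i\text{ ordinary},\\ \mathbb E\,C_i\big(z_i+h(z)U\mathbf e_k\big)&i\in R_k,\end{cases}\qquad \phi_i(z)=c_i(z)+\varepsilon\|z_i\|^2.$$

*Step 2: two virtual markets.* Draw a pair $\{a,b\}$ of ordinary participants uniformly. In market $l\in\{a,b\}$, participant $l$ has weight $w^l_l=0$, the other member of the pair has weight $2$, and everyone else has weight $1$. Let $z^l$ be the lexicographically first minimizer of
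$$F^l(z)=\sum_iw_i^l\phi_i(z)\quad\text{on}\quad P^l=\Big\{z:\ z_l=0,\ \sum_iw_i^lz_i\in K\Big\}.$$

*Step 3: payments.* Let $\mathbf 1_i$ be $1$ for a regulating unit and $0$ otherwise. For $i\ne l$ put
$$H_i^l=\inf_{z\in P^l,\ z_i=0}\Big[\sum_{j\ne i}w_j^l\phi_j(z)+\mathbf 1_i\frac{\kappa\,s(z)^2}{md}\Big],\qquad M_i^l=H_i^l-F^l(z^l).$$
The virtual payments are
$$t_i^l=w_i^lc_i(z^l)+M_i^l\quad(i\neq l),\qquad t_l^l=-\sum_{i\ne l}t_i^l.\tag{1}$$
Participant $i$ receives $(t_i^a+t_i^b)/2$, averaged over all pairs. Payments are therefore not random.

*Step 4: dispatch.* Set $Z_a=z_a^b$ and $Z_b=z_b^a$. Let $S=\max\{s(z^a),s(z^b)\}$. Call one market attaining $S$ *wide*, and the other *narrow*. If $S=0$, set $Z=0$. Otherwise put $\Delta_i=(z_i^a-z_i^b)/2$ and proceed as follows.

1. Split $I\setminus\{a,b\}$ into two teams, each containing half of every $R_k$. Within each team, match the members of each $R_k$ in couples.

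2. In team $T$, apply Lemma V.1 to the vectors $\Delta_i$ of ordinary members and $\Delta_j-\Delta_{j'}$ of couples. This gives signs $\chi_i$, opposite within couples, such that $r_T=\sum_{i\in T}\chi_i\Delta_i$ has norm at most $2dS$.

3. Draw independent fair signs $\sigma_T$, one per team. Assign $i\in T$ to market $a$ if $\sigma_T\chi_i=1$, and to market $b$ otherwise. An ordinary participant assigned to $l$ gets $Z_i=z_i^l$. A unit $j\in R_k$ assigned to $l$ gets $Z_j=z_j^l+h(z^l)U_j\mathbf e_k$.

4. Exactly $m/4$ units of $R_k\cap T$ are in each market. Those in the narrow market form pairs with fresh noises $U$ and $-U$. Those in the wide market form $m/24$ groups of six. Each group takes its noises from Lemma V.2, with
$$X=-\sigma_{T'}\,(r_{T'})_k/(2dS),$$
where $T'$ is the other team.

### B. Interpretation of the Mechanism

Market $a$ never reads participant $a$'s report. Its surplus can therefore go to $a$ without affecting incentives, just as with a sink. But $a$ still trades, because it takes its quantity from market $b$, where it counts twice.

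The two markets misstate supply by opposite amounts, so their first-order errors cancel. Neither is feasible for the real participants. Step 4 distributes the participants between them so that only a bounded discrepancy remains, and the regulating units absorb it. Each unit absorbs the discrepancy of the *other* team, so from its own point of view it only suffers the noise already priced in Step 1.

For bounded trades this noise has size $O(1/m)$ and costs each unit $O(1/m^2)$. The fee ensures that neither virtual market runs a deficit.

### C. Properties of the Mechanism

Assumptions (A1)–(A4) are in force throughout.

**Theorem V.1 (FEASIBILITY).** *For all reports and all draws, $\sum_iZ_i\in K$. Given the pair, $Z_i$ has the following law: market $l$ is selected with probability $w_i^l/2$, and $i$ gets $z_i^l$, plus an independent noise $h(z^l)U\mathbf e_k$ if $i\in R_k$.*

**Theorem V.2 (TRUTHFULNESS AND BUDGET BALANCE).** *The mechanism is truthful, and $\sum_it_i=0$ for all reports.*

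**Theorem V.3 (INDIVIDUAL RATIONALITY).** *If $\varepsilon=8\kappa$ and $N\le m^2$, the mechanism is individually rational.*

**Theorem V.4 (WELFARE).** *Suppose $\|z_i^*\|\le x$ for all $i$.*

*(a) If $\varepsilon=0$, then $L\le3\kappa x^2$.*

*(b) If $\varepsilon=8\kappa$ and all costs are $\alpha$-strongly convex, then*
$$L\le6\kappa x^2+512\,\kappa^2Nx^2/\alpha.$$
*In particular, $L=O(1/N)$ under (A5).*

**Theorem V.5 (PRICE EFFICIENCY).** *If $\varepsilon=8\kappa$ and (A5) holds, then for every $i$,*
$$t_i=p^*\cdot\mathbb EZ_i+(1-\mathbf 1_i)\,\Lambda/n_0+O(1/N).$$

Under (A5), the condition $N\le m^2$ holds as soon as $N\ge\gamma^{-2}$. The mechanism with $\varepsilon=8\kappa$ then has all of (F1)–(F4).

## VI. Limits on Other Mechanisms

In this section $d=1$ and $K=\{0\}$. Note that (A4) implies $N\ge26$.

### A. Optimality of the Rate

The profiles in the next theorem have $\frac12\le C_i''\le\frac32$ and $|z_i^*|\le\frac32$. Every participant thus qualifies as a regulating unit.

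**Theorem VI.1 (LOWER BOUNDS).**

*(a) Every feasible, truthful mechanism with $\sum_i\mathbb Et_i\le0$ at all profiles has $L\ge10^{-6}/N$ at some such profile. If it always selects the efficient dispatch, then $L\ge0.006$ at some such profile. Individual rationality is not assumed.*

*(b) For even $N$, there is an independent prior on such profiles with the following property. Every feasible mechanism that is Bayesian incentive compatible, interim individually rational and without expected deficit has expected loss at least $3/(128N)$.*

### B. Price-Taking Mechanisms

For a strongly convex cost, let $S_i(p)$ be the maximizer of $py-C_i(y)$. A *price-taking mechanism* computes a deterministic price $p_i$ from the reports of participants other than $i$. It schedules $S_i(p_i)$ and pays $p_i$ per unit.

Such a mechanism is truthful and individually rational. As in [1], consumers settle the bill. What remains to be controlled is the energy imbalance $\zeta=\sum_iS_i(p_i)$.

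**Theorem VI.2 (PRICE-TAKING).** *Assume (A1)–(A5), with $\alpha<\beta$ known to the ISO, and put $\rho=(\beta-\alpha)/(\beta+\alpha)$.*

*(a) For each integer $1\le n\le m/4$, there is a price-taking mechanism with*
$$\max_i|p_i-p^*|=O(n/N),\qquad|\zeta|=O(n\rho^n).$$

*(b) Every price-taking mechanism has $|\zeta|\ge(\alpha x/\beta)N\rho^N$ at some profile satisfying these assumptions.*

At any fixed positive price accuracy, the smallest worst-case imbalance is therefore $e^{-\Theta(N)}$. Any inverse polynomial imbalance is attainable with price error $O(\log N/N)$.

## VII. Conclusion and Reflections

In a pool with strongly convex costs, bounded trades and a fixed share of regulating units, dominant strategies, voluntary participation and exact balance together cost $\Theta(1/N)$ in total. A designer who knows the prior and settles for Bayesian incentives cannot in general improve this order.

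The result has limitations. Incentives and participation hold in expectation over the lottery, so risk neutrality matters. Regulating units have no hard limit in their regulated direction. The constants are large and grow with $d$. Periods are cleared jointly, with no information arriving in between.

We do not know whether a deterministic, exactly balanced mechanism can have vanishing total loss. We also do not know whether the trade-off in Theorem VI.2(a) is optimal when $n=o(N)$.

## Appendix A. Optimality Conditions for MAX1

Let the costs be convex and put $G(Y)=\min\{\sum_iC_i(z_i):\sum_iz_i=Y\}$. This function is convex, and it is finite on $\mathbb R^d$ by (A3) and (A4). The point $Y^*=\sum_iz_i^*$ minimizes $G$ on $K$. Hence some $p^*\in\partial G(Y^*)$ satisfies
$$p^*\cdot Y\ge p^*\cdot Y^*=-\Lambda\qquad(Y\in K).\tag{2}$$

Changing only $z_i$ in the subgradient inequality gives
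$$D_i(y):=C_i(y)-p^*\cdot y+\pi_i\ge0,\qquad D_i(z_i^*)=0.$$
For $j\in R_k$, (A4) then gives $D_j(z_j^*+\tau\mathbf e_k)\le\beta\tau^2/2$. Under $\alpha$-strong convexity, $D_i(y)\ge\frac\alpha2\|y-z_i^*\|^2$. In that case, by (2), a feasible mechanism without deficit satisfies
$$L\ge\sum_i\mathbb ED_i(Z_i)\ge\frac\alpha2\sum_i\mathbb E\|Z_i-z_i^*\|^2.\tag{3}$$

## Appendix B. Proofs of the Results of Section V

**Preliminaries.** By (A3), each $C_i$ is bounded below. Fatou's lemma shows that $c_i$ is lower semicontinuous. Jensen's inequality and (A4) give $c_i(z)\ge C_i(z_i)$. Since $0\in P^l$, the minimizers of $F^l$ form a nonempty compact set, and $F^l(z^l)$ and $H_i^l$ are finite.

If $f$ is convex with a $\beta$-Lipschitz derivative, then for $h\ge0$,
$$\frac{d}{dh}\mathbb Ef(hU)=\mathbb E\big[U\big(f'(hU)-f'(0)\big)\big]\in[0,\beta h/12].$$
Consequently, changing $s(z)$ from $s$ to $s'$ while keeping $z_j$ fixed raises a regulating unit's cost $c_j$ by at most
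$$\frac\beta{24}\Big(\frac{48d}m\Big)^2(s'^2-s^2)_+=\frac\kappa{md}(s'^2-s^2)_+.\tag{4}$$
Comparing with zero noise in the same way gives
$$c_i(z)\le C_i(z_i)+\mathbf 1_i\,\kappa s(z)^2/(md).\tag{5}$$

**Proof of Lemma V.1.** The polytope $\{\lambda\in[-1,1]^n:\sum_i\lambda_iv_i=0\}$ contains $0$. A vertex has at most $d$ coordinates in $(-1,1)$. Rounding each of them to a nearest sign changes the sum by at most $dr$. ∎

**Proof of Lemma V.2.** Draw $U_1$ uniformly from $(-\frac12,\frac12)$. Write $X-U_1=J+U_2$, with $J$ an integer and $U_2\in[-\frac12,\frac12)$. Given $X$, the variable $U_2$ is uniform, so $\mathbb EJ=0$. Since $J\in\{-1,0,1\}$, the values $1$ and $-1$ are equally likely.

If $J\ne0$, put $\eta_1=\eta_2=J$. If $J=0$, let $\eta_1=-\eta_2$ be a fresh fair sign. Then each of $\eta_1,\eta_2$ is a fair sign, and $J=(\eta_1+\eta_2)/2$.

Take an independent $A$, uniform on $[0,\frac12]$, and set
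$$U_3=\eta_1A,\quad U_4=\eta_1(\tfrac12-A),\quad U_5=\eta_2A,\quad U_6=\eta_2(\tfrac12-A).$$
These four variables are uniform and sum to $J$. ∎

**Proof of Theorem V.1.** The case $S=0$ is immediate. Otherwise, before noise, $i\in T$ gets $(z_i^a+z_i^b)/2+\sigma_T\chi_i\Delta_i$. Narrow-market noises cancel. The wide-market noises of $R_k\cap T$ add up to
$$\frac m{24}\cdot\frac{48dS}m\cdot X=-\sigma_{T'}(r_{T'})_k.$$
Each team therefore cancels the other's discrepancy, and
$$\sum_iZ_i=z_a^b+z_b^a+\sum_{i\ne a,b}\frac{z_i^a+z_i^b}2=\frac12\sum_l\sum_iw_i^lz_i^l.$$
This is the midpoint of two points of $K$, so it lies in $K$.

The market of $i\in T$ is determined by the fair sign $\sigma_T$. Given $\sigma_T$, every $X$ used in team $T$ has mean zero. By Lemma V.2, each noise in $T$ is therefore uniform given $\sigma_T$. This proves the stated law for $i\neq a,b$. For $a$ and $b$ it holds by definition. ∎

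**Proof of Theorem V.2.** Budget balance follows from (1).

Fix the pair and the others' reports. Let $\tilde c_i$ and $\tilde F^l$ be computed from $i$'s true cost. By Theorem V.1, this pair's contribution to $i$'s expected utility is
$$\tfrac12\sum_l\big(t_i^l-w_i^l\tilde c_i(z^l)\big).$$
A term with $l=i$ does not depend on $i$'s report. A term with $l\ne i$ equals $H_i^l-\tilde F^l(z^l)$. Neither $H_i^l$ nor $P^l$ depends on $i$'s report, and a true report makes $z^l$ minimize $\tilde F^l$ on $P^l$. So a true report maximizes every term. ∎

**Proof of Theorem V.3.** Under a true report, the terms above are $M_i^l$ for $l\ne i$ and $t_l^l$ for $l=i$. If $z_i=0$, then (5) gives $w_i^l\phi_i(z)\le\mathbf 1_i\kappa s(z)^2/(md)$. Hence $M_i^l\ge0$. It remains to prove $\sum_{i\ne l}t_i^l\le0$.

Drop the superscript $l$ on weights, and write
$$z=z^l,\quad s=s(z),\quad Y=\sum_iw_iz_i,\quad V=\sum_iw_i\|z_i\|,\quad Q=\sum_iw_i\|z_i\|^2.$$
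Since $\sum_iw_i=N\le m^2$, the Cauchy–Schwarz inequality gives
$$s^2\le Q,\qquad sV\le mQ.\tag{6}$$

For $j\in R_k$, let $g_j$ be the derivative at $0$ of
$$\tau\mapsto\mathbb EC_j\big(z_j+(\tau+h(z)U)\mathbf e_k\big)+\varepsilon\|z_j+\tau\mathbf e_k\|^2.$$
Let $p_k$ be the average of $g_j$ over $R_k$. Suppose a plan $z'$ has $z_j'=z_j+\tau_j\mathbf e_k$ and $s(z')\le s+\tau$, with $\tau\ge0$. Then (A4) and (4) give
$$\phi_j(z')-\phi_j(z)\le g_j\tau_j+\Big(\frac\beta2+\varepsilon\Big)\tau_j^2+\frac\kappa{md}(2s\tau+\tau^2).\tag{7}$$

*First-order conditions.* Shift two units $j,j'\in R_k$ by $\tau$ and $-\tau$. The plan stays in $P^l$. Summing (7) over all regulating units, using the optimality of $z$, and letting $\tau\downarrow0$ gives
$$|g_j-g_{j'}|\le2\kappa s.\tag{8}$$
Next shift every unit of each $R_k$ by $-\lambda Y_k/m$, where $0<\lambda<1$. The weighted sum becomes $(1-\lambda)Y\in K$. Letting $\lambda\downarrow0$ and using (6) gives
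$$p\cdot Y\le2\kappa s\|Y\|/m\le2\kappa Q.\tag{9}$$

*Removing one participant.* Fix $i\ne l$ and put $y=w_iz_i$. Set $z_i'=0$, and for each $k$ spread $y_k$ equally over $R_k\setminus\{i\}$. The weighted sum is unchanged, so $z'$ is admissible for $H_i^l$. Also $s(z')\le s+\tau$ with $\tau=\|y\|/(m-1)$.

Participant $i$ belongs to at most one $R_k$. By (8), omitting it changes that set's average of $g_j$ by at most $2\kappa s/(m-1)$. Sum (7) over the regulating units other than $i$, and add the last term in the definition of $H_i^l$. With (1) this yields
$$t_i^l\le p\cdot y-\varepsilon w_i\|z_i\|^2+\frac{4\kappa s\|y\|}{m-1}+\Big[\frac{\beta/2+\varepsilon}{m-1}+\frac\kappa{(m-1)^2}\Big]\|y\|^2+\mathbf 1_i\frac{\kappa s^2}{md}.$$

*Summation.* Use (6), (9) and $\sum_iw_i^2\|z_i\|^2\le2Q$ to obtain
$$\sum_{i\ne l}t_i^l\le Q\Big[2\kappa-\varepsilon+\frac{4\kappa m}{m-1}+\frac{\beta+2\varepsilon}{m-1}+\frac{2\kappa}{(m-1)^2}+\kappa\Big].$$
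Since $m\ge24$ and $\beta\le\kappa m/96$, the bracket is at most $7.2\kappa-\frac{21}{23}\varepsilon$. This is negative for $\varepsilon=8\kappa$. ∎

**Proof of Theorem V.4.** We prove both bounds for each fixed pair.

Let $v=z_a^*-z_b^*$. In market $a$, give $z_i^*$ to every $i\ne a$, and shift each unit of $R_k$ by $v_k/m$. In market $b$, do the same for every $i\neq b$, with shifts $-v_k/m$. Both plans have weighted sum $Y^*\in K$, and both have $s\le x+2x/m\le13x/12$.

Bound their objective values using (5) and (A4), and average. The first-order terms in the shifts cancel, so
$$\frac12\sum_lF^l(z^l)\le-W^*+\varepsilon\sum_i\|z_i^*\|^2+\Big(\frac\beta2+\varepsilon\Big)\frac{4x^2}m+\kappa\Big(\frac{13x}{12}\Big)^2.$$
For $\varepsilon\le8\kappa$, the last two terms total at most $3\kappa x^2$.

By Theorem V.1 and convexity of the squared norm, the left side is at least $\sum_i\big(\mathbb EC_i(Z_i)+\varepsilon\|\mathbb EZ_i\|^2\big)$. Therefore
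$$L\le3\kappa x^2+2\varepsilon\sum_iz_i^*\cdot(z_i^*-\mathbb EZ_i).$$
This proves (a). For (b), inequality (3) bounds the last term by
$$2\varepsilon x\sqrt{2NL/\alpha}\le L/2+4\varepsilon^2Nx^2/\alpha.$$
Substituting $\varepsilon=8\kappa$ completes the proof. ∎

**Proof of Theorem V.5.** Fix the pair and a market $l$, and put $q_j=\varepsilon\|z_j^*\|^2-\pi_j$. We claim that $F^l(z^l)$ and $H_i^l$ both equal
$$\sum_{j\in J}w_j^lq_j-\Lambda+O(1/N),\tag{10}$$
with $J=I$ and $J=I\setminus\{i\}$ respectively.

For the lower bound, strong convexity gives
$$\phi_j(z)\ge D_j(z_j)+\varepsilon\|z_j\|^2-\pi_j+p^*\cdot z_j\ge q_j+p^*\cdot z_j-2\varepsilon^2x^2/\alpha.$$
Sum with weights, and use (2) and $\varepsilon=O(1/N)$.

For the upper bound, give $z_j^*$ to each $j\in J\setminus\{l\}$. The weighted sum misses $Y^*$ by a vector of norm at most $4x$. Spread each coordinate of that vector equally over the corresponding regulating units in $J$. Each shift is $O(1/N)$. The terms $D_j$, the changes in fees and the noise terms then each total $O(1/N)$. This proves (10).

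It follows that $M_i^l=w_i^l\pi_i+O(1/N)$. By (1),
$$t_l^l\ge-F^l(z^l)-\sum_{i\ne l}M_i^l=\Lambda+O(1).$$
The utilities for this pair add up to $W^*-O(1/N)$, so $(t_a^a+t_b^b)/2=\Lambda+O(1)$. Together these give $t_l^l=\Lambda+O(1)$ for both markets.

An ordinary participant belongs to the pair with probability $2/n_0$. Hence $i$'s expected utility is $\pi_i+(1-\mathbf 1_i)\Lambda/n_0+O(1/N)$. To obtain $t_i$, add
$$\mathbb EC_i(Z_i)=p^*\cdot\mathbb EZ_i-\pi_i+\mathbb ED_i(Z_i),$$
and note that $0\le\mathbb ED_i(Z_i)\le L=O(1/N)$ by (3). ∎

## Appendix C. Proofs of the Results of Section VI

**Proof of Theorem VI.1(a).** Let $\omega=2\pi N$ and
$$c(y)=\frac{y^2}2-\frac{\cos\omega y}{2\omega^2},\qquad C_i(y)=c(y-\theta_i)-c(\theta_i),\qquad\theta\in[0,1]^N.$$
Then $c''\in[\frac12,\frac32]$ and $z_i^*=\theta_i-\bar\theta$, where $\bar\theta$ is the mean of the $\theta_i$. Put
$$u_i(\theta)=\mathbb E[t_i-c(Z_i-\theta_i)],\qquad W(\theta)=-Nc(\bar\theta),$$
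so that $L=W-\sum_iu_i$.

We may assume that $L$ is bounded. By (3), $\sum_i\mathbb E(Z_i-z_i^*)^2\le4L$, so the expectations $\mathbb E|Z_i|$ are bounded too. By truthfulness, $u_i$ is a maximum of differentiable, uniformly Lipschitz functions of $\theta_i$. It is therefore Lipschitz in $\theta_i$, with derivative $\mathbb Ec'(Z_i-\theta_i)$ almost everywhere. Since $\partial_iW=c'(z_i^*-\theta_i)$, we can write
$$u_i-W=f_i(\theta_{-i})+b_i(\theta),\qquad|b_i(\theta)|\le\frac32\int_0^1\mathbb E|Z_i-z_i^*|\,d\theta_i.$$
Summing over $i$ gives
$$\sum_if_i=-(N-1)W-L-\sum_ib_i.\tag{11}$$

Let $\psi(\theta)=\cos(2\pi\sum_i\theta_i)$, and let $T_i$ shift $\theta_i$ by $\frac12$ modulo $1$. The operator $\prod_i(1-T_i)$ annihilates $\sum_if_i$. It is self-adjoint and multiplies $\psi$ by $2^N$. Since $\sum_if_i$ is bounded by (11), we get $\int\psi\sum_if_i=0$.

The quadratic part of $W$ is also orthogonal to $\psi$, because $N\ge3$. Hence
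$$\int\psi W=\frac N{4\omega^2}=\frac1{16\pi^2N}.$$
Put $\bar L=\int L$. Integrating (11) against $\psi$ and applying the Cauchy–Schwarz inequality gives
$$0.006<\frac{N-1}{16\pi^2N}\le\bar L+\sum_i\int|b_i|\le\bar L+3\sqrt{N\bar L}.$$
Thus $\bar L>10^{-6}/N$. For an efficient mechanism every $b_i$ vanishes, so $\bar L>0.006$. ∎

**Proof of Theorem VI.1(b).** We use the information-rent calculation of [5]. Let $v_i$ be independent and uniform on $[0,1]$. Let $\sigma_i=1$ for half of the participants and $\sigma_i=-1$ for the rest. Put $\theta_i=\sigma_iv_i$ and $C_i(y)=y^2/2-\theta_iy$. Expectations now include the prior.

Here $z_i^*=\theta_i-\bar\theta$ and $W^*=\frac12\sum_i(z_i^*)^2$. Direct computation gives
$$\mathbb EW^*=\frac N6-\frac1{24},\qquad\sum_i\mathbb E[\sigma_iz_i^*(1-v_i)]=\frac N6+\frac1{12}.$$

Participant $i$'s interim utility is convex in $v_i$, has subgradient $\sigma_i\mathbb E[Z_i\mid v_i]$, and is nonnegative at $0$. Its mean is therefore at least $\mathbb E[\sigma_iZ_i(1-v_i)]$. Without a deficit, these means sum to at most $\mathbb EW^*$. Hence
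$$\frac18\le\sum_i\mathbb E[\sigma_i(z_i^*-Z_i)(1-v_i)]\le\sqrt{2\,\mathbb EL}\,\sqrt{N/3},$$
which is the claim. ∎

**Proof of Theorem VI.2(a).** Every $S_i$ is nondecreasing and $1/\alpha$-Lipschitz. For a regulating unit, all secant slopes lie in $[1/\beta,1/\alpha]$. If $|J|\le m/2$, the equation $\sum_{j\notin J}S_j(q)=0$ thus has a unique solution $q(J)$, and
$$|q(J)-p^*|\le2\beta x|J|/m.\tag{12}$$
Say that a quantity *ignores* a set of participants if it does not depend on their reports.

*Initial prices.* Arrange the regulating units on the ring $\mathbb Z_m$. Give each participant $i$ a position $a(i)$ on the ring, with each regulating unit at its own position and at most $\lceil N/m\rceil$ participants per position. Put
$$A_i=\{a(i)+1,\dots,a(i)+n\},\qquad p_i^0=q(\{i\}\cup A_i).$$

*Targets.* Write $i\sim j$ if $j\notin A_i$ and $i\notin A_j$. With $q_{ij}=q(A_i\cup A_j)$, define
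$$y_i=\frac1N\sum_{j\sim i}\big(S_i(q_{ij})-S_j(q_{ij})\big).$$
Then $y_i$ ignores $A_i$, and $\sum_iy_i=0$ by antisymmetry. Only $O(n)$ indices $j$ are missing from each sum, so (12) gives $y_i=z_i^*+O(n/N)$. The residual at position $a$,
$$\xi_a^0=\sum_{i:\,a(i)=a}\big(S_i(p_i^0)-y_i\big),$$
is therefore $O(n/N)$.

*Corrections.* Ordinary participants keep the price $p_i^0$. For $r=1,\dots,n$ and all $a\in\mathbb Z_m$, set
$$p_{a+1}^r=p_{a+1}^{r-1}-\frac{2\alpha\beta}{\alpha+\beta}\,\xi_a^{r-1},\qquad\xi_{a+1}^r=\xi_a^{r-1}+S_{a+1}(p_{a+1}^r)-S_{a+1}(p_{a+1}^{r-1}).$$
After round $r$ the imbalance is $\sum_a\xi_a^r$. The slope bounds give $|\xi_{a+1}^r|\le\rho|\xi_a^{r-1}|$. The final imbalance is thus $O(n\rho^n)$, and each price moves by $O(n/N)$ in total.

*Own reports.* By induction on $r$, the residual $\xi_a^r$ ignores $\{a+1,\dots,a+n-r\}$ and the price $p_a^r$ ignores $\{a,\dots,a+n-r\}$. Both statements hold at $r=0$. In round $r$, both $\xi_a^{r-1}$ and $p_{a+1}^{r-1}$ ignore $\{a+1,\dots,a+1+n-r\}$, and hence so does $p_{a+1}^r$. The only further report used by $\xi_{a+1}^r$ is that of $a+1$. Taking $r=n$ shows that no final price depends on its recipient's report. ∎

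**Proof of Theorem VI.2(b).** Let $e=\alpha x/\beta$ and
$$C_i(y)=\tfrac12\lambda_i\big((y+e)^2-e^2\big),\qquad\lambda_i\in\{\alpha,\beta\}.$$
Then $S_i(p)=p/\lambda_i-e$ and $p^*\in[\alpha e,\beta e]$, so $|z_i^*|\le x$.

Give the profile $\lambda$ the weight $\mu(\lambda)=\prod_i\mu_0(\lambda_i)$, where $\mu_0(\beta)=\beta$ and $\mu_0(\alpha)=-\alpha$. Since $p_i$ does not depend on $\lambda_i$, summing over $\lambda_i$ first shows that $\sum_\lambda\mu(\lambda)p_i/\lambda_i=0$. Hence
$$\sum_\lambda\mu(\lambda)\zeta(\lambda)=-Ne(\beta-\alpha)^N,\qquad\sum_\lambda|\mu(\lambda)|=(\beta+\alpha)^N.$$
Some profile therefore has $|\zeta|\ge Ne\rho^N$. ∎

## Appendix D. Example

This example isolates the two virtual markets by omitting the fee and the noise. Take one bus, $N$ even, and $C_i(y)=y^2/2-\theta_iy$.

With $\delta=(\theta_a-\theta_b)/N$, market $a$ clears at $p^*+\delta$ and market $b$ at $p^*-\delta$. Participant $a$ gets $z_a^*-\delta$, and participant $b$ gets $z_b^*+\delta$. Assigning a random half of the others to each market meets demand exactly. The total loss is $N\delta^2/2$. Making $a$ a sink instead loses $\frac N{2(N-1)}(z_a^*)^2$.

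For $\theta_a=1$, $\theta_b=-1$ and $\bar\theta=0$, the losses are as follows.

| $N$ | Two virtual markets | Sink |
|---|---|---|
| 10 | 0.2 | 0.556 |
| 100 | 0.02 | 0.505 |
| 1000 | 0.002 | 0.501 |

The two halves cancel here because all curvatures are equal. With private curvatures they need not cancel, which is why the mechanism uses regulating units.
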